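\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\F}{{\mathbb F}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Double-Error-Correcting Codes of Small Subblock Weight Nearly Attain the Generalized Sphere-Packing Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary \emph{constant subblock-composition code} (CSCC) consists of words with $m$ subblocks, each of length $L$ and weight $w$.
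Kiah, Tandon and Motani (2019) evaluated the generalized sphere-packing bound for double-error-correcting CSCCs. We ask how close codes can come to it.
Let $m\ge2$ and $k=\min\{w,L-w\}\ge 2$.
Checksums of BCH type leave a gap of order $\min\{m,L/k\}$.
We construct codes that are within a factor $k^2\,2^{O(\sqrt{\log L\log\log L})}\log m$ of the bound.
Consequently, when the length $n=mL$ grows and $k=n^{o(1)}$, the optimal redundancy relative to the constrained space is $\max\{\log n,2\log L\}+o(\log n)$, whereas BCH-type checksums use $\log n+\log L+O(1)$ bits.
The construction replaces part of the BCH checksum by the parity of the number of inversions of a binary matrix.
For intermediate weights, such as $k=\sqrt L$, a gap remains.
\end{abstract}

\section{Introduction}

In a binary \emph{constant subblock-composition code} (CSCC), every codeword is a concatenation of $m$ words of length $L$ and weight $w$.
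Such codes deliver energy to a receiver at a steady pace~\cite{TMV16}. Under the name of multiply constant-weight codes, they are also used in physically unclonable functions~\cite{Chee14}.

Upper bounds on their size have been obtained by the methods of Johnson, Plotkin and Delsarte~\cite{Chee14,WWSG,RK23} and by sphere packing~\cite{TKM18}.
Kiah, Tandon and Motani~\cite{KTM19} solved the linear program that defines the generalized sphere-packing bound, and gave its value in closed form for one and for two errors.
For one error, the checksum of Graham and Sloane~\cite{GS80}, taken modulo $L$, comes within a factor of two of that value.

Less is known for two errors.
When $m$ and $w$ are fixed and $L$ grows, the Johnson-type bounds are tight up to a constant~\cite{Chee14}, and hypergraph matchings give asymptotically optimal codes~\cite{CKZZ}.
Optimal codes with $m=w=2$ were constructed in~\cite{WWSG}.
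When $m$ grows too, one may intersect the constrained space with a coset of a BCH code, or use power sums as in~\cite{GS80}.
With a suitable labelling of the coordinates, this retains a fraction of order $1/(mL^2)$ of the space, and we know of no better order for general parameters.
For fixed $w\ge2$, however, the upper bound allows a fraction of order $1/(L^2+mL)$.
For $m=L$, the redundancy is thus known only to lie between about $2\log L$ and $3\log L$.

In this paper, we show that the generalized sphere-packing bound gives the correct redundancy to first order, provided that $\min\{w,L-w\}$ is subpolynomial in the code length.
Our starting point is the classical fact that the even permutations form a code of distance three.
We shorten the usual checksum until the only errors that it misses are $2\times2$ switches, which are the matrix analogue of transpositions.
A switch need not change the sign of a binary matrix. The main work is to detect, with few extra bits, those switches that preserve it.

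\section{The Bound for Two Errors}\label{sec:bound}

Let $\cC(m,L,w)$ be the set of binary $m\times L$ matrices with $w$ ones in each row, and put $n\triangleq mL$. The rows are the subblocks. Rows and columns are numbered from zero.
Let $C(m,L,d,w)$ be the largest size of a subset of $\cC(m,L,w)$ whose pairwise Hamming distances are at least $d$. We call such a subset a code of distance $d$.
All distances in this space are even, so correcting two errors requires $d=6$.

Throughout, $2\le w\le L-2$, $\log$ is the binary logarithm, and
\[
k\triangleq\min\{w,L-w\},\qquad \ell\triangleq\lceil\log L\rceil\ge2,\qquad
\rho(m)\triangleq \frac{C(m,L,6,w)}{\binom Lw^m}.
\]
We call $\log(1/\rho(m))$ the \emph{optimal redundancy}.
Complementing all bits is an isometry, so in proofs we assume that $w=k$.
The generalized sphere-packing bound for two errors takes the following form.

\begin{theorem}[Kiah, Tandon and Motani~\cite{KTM19}]\label{thm:gsp}
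For $m\ge2$, we have $\rho(m)\le 1/V(m)$, where
\[
V(m)\triangleq\max\bigl\{(L-k+1)^2,\ 1+mk(L-k)\bigr\}.
\]
\end{theorem}

The second term comes from packing balls of radius two in $\cC(m,L,k)$. The first comes from packing them in the space where two given rows have weight $k-1$.
Since $k\le L/2$,
\begin{equation}\label{eq:V}
L^2\le4V(m),\qquad mkL\le2V(m),\qquad V(m)\le\max\{L^2,mkL\}.
\end{equation}

\subsection{Additive Checksums}

A \emph{move} $(i;a\to b)$ takes a one at position $(i,a)$ to a vacant position $(i,b)$.
Distinct words of $\cC(m,L,w)$ at distance less than six differ by one move, or by two moves on four distinct positions.
A \emph{switch} is a pair of moves $(i;a\to b)$ and $(j;b\to a)$ with $i\ne j$.

Fix an integer $h$ with $1\le h\le L$. We group the rows into $N\triangleq\lceil m/h\rceil$ \emph{strips}, placing row $i$ in strip $\lfloor i/h\rfloor$.
The next lemma uses the power sums of~\cite{GS80}, except that all rows of a strip share their labels.

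\begin{lemma}\label{lem:strip}
There is a map $\Phi$ on $\cC(m,L,w)$, taking at most $27NL^2$ values, with the following property.
If distinct words $\bfx,\bfy$ are at distance less than six and $\Phi(\bfx)=\Phi(\bfy)$, then they differ by a switch whose rows lie in one strip.
\end{lemma}

\begin{IEEEproof}
Choose $u,v$ with $L\le3^u<3L$ and $N\le3^v<3N$, and let $E$ be a $u$-dimensional $\F_3$-subspace of $\F_{3^{u+v}}$.
Pick distinct $\beta_0,\ldots,\beta_{L-1}\in E$, and pick $\alpha_0,\ldots,\alpha_{N-1}$ in distinct cosets of $E$.
Set $\xi(i,a)\triangleq\alpha_{\lfloor i/h\rfloor}+\beta_a$ and
\[
\Phi(\bfx)\triangleq\sum_{(i,a):\,x_{ia}=1}\bigl(\beta_a,\ \xi(i,a)^2\bigr)\in E\times\F_{3^{u+v}} .
\]
A single move changes the first coordinate.
Suppose that two moves $(i;a\to b)$ and $(j;c\to d)$ together preserve $\Phi$.
Then the multisets $\{\xi(i,a),\xi(j,c)\}$ and $\{\xi(i,b),\xi(j,d)\}$ have equal sums and equal sums of squares.
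The characteristic is odd, so they have equal products and therefore coincide.
As $\xi(i,a)\ne\xi(i,b)$, we get $\xi(i,a)=\xi(j,d)$ and $\xi(j,c)=\xi(i,b)$.
Thus $i$ and $j$ lie in one strip, $d=a$ and $c=b$.
Finally, $i\ne j$, because $x_{ia}=1$ and $x_{ja}=0$.
\end{IEEEproof}

When $h=1$, no switch lies in one strip. Taking the largest fibre of $\Phi$ gives the benchmark
\begin{equation}\label{eq:bch}
\rho(m)\ge\frac1{27mL^2}.
\end{equation}
By \eqref{eq:V}, this differs from Theorem~\ref{thm:gsp} by a factor of order $\min\{m,L/k\}$.
The gap cannot be closed by finding an additive checksum in a smaller group.

\begin{proposition}\label{prop:additive}
Let $\lambda(i,a)$ be elements of a finite abelian group $\Gamma$.
If every fibre of the map $\bfx\mapsto\sum_{i,a}x_{ia}\lambda(i,a)$ on $\cC(m,L,w)$ is a code of distance six, then $|\Gamma|\ge mL(L-1)/3$.
\end{proposition}

\begin{IEEEproof}
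There are $mL(L-1)$ moves. Consider the moves $(i;a\to b)$ with a given value of $\lambda(i,b)-\lambda(i,a)$.
If two of them involved four distinct positions, then, since $2\le w\le L-2$, some word would admit the first move together with the reverse of the second. Its checksum would not change.
Hence these moves lie in one row and pairwise share a column.
The labels in a row are distinct, because single moves are detected. So the moves have distinct origins and distinct targets, and they form disjoint directed paths and cycles.
Such a graph with no two disjoint arcs has at most three arcs.
\end{IEEEproof}

\subsection{Our Contributions}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $m\ge2$ and $2\le w\le L-2$,
\[
C(m,L,6,w)\ \ge\ \frac{\binom Lw^m}{V(m)}\cdot\frac{1}{k^2\,2^{c\sqrt{\log L\,\log\log L}}\,\log m}.
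\]
\end{theorem}

The proof has two parts.
\begin{enumerate}[(A)]
\item In Section~\ref{sec:construction}, we supplement $\Phi$ with three nonlinear checks. They partition the words whose ones are not locally crowded into explicit codes of distance six.
\item In Section~\ref{sec:bounds}, we count these words and choose the parameters. For very large $m$ we add one concatenation step. This proves Theorem~\ref{thm:main}, and determines the optimal redundancy to first order when $k=n^{o(1)}$.
\end{enumerate}

\section{A Nonlinear Construction}\label{sec:construction}

\subsection{Inversions}

An \emph{inversion} of a binary matrix $\bfx$ is a pair of ones at positions $(i,a)$ and $(j,b)$ with $i<j$ and $a>b$.
Let $\inv(\bfx)$ be the number of inversions.

\begin{lemma}\label{lem:inv}
Let $i<j$ and $a<b$, and let $\bfy$ be obtained from $\bfx$ by the switch $(i;a\to b)$, $(j;b\to a)$.
Let $H_i,H_j$ count the ones of rows $i,j$ strictly between columns $a$ and $b$.
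Let $G_a,G_b$ count the ones of columns $a,b$ strictly between rows $i$ and $j$. Then
\[
\inv(\bfy)-\inv(\bfx)\equiv1+H_i+H_j+G_a+G_b\pmod 2.
\]
\end{lemma}

\begin{IEEEproof}
The two switched ones form an inversion in $\bfy$ but not in $\bfx$.
Take any other one, at position $(p,q)$, and write $[\cdot]$ for the indicator of a condition.
The number of inversions that it forms with a one at $(p',q')$ is $[p<p'][q>q']+[p>p'][q<q']$.
Add this expression for $(i,b)$ and $(j,a)$, and subtract it for $(i,a)$ and $(j,b)$. The result is
\[
[i\le p<j]\,[a<q\le b]+[i<p\le j]\,[a\le q<b].
\]
This equals two in the interior of the rectangle spanned by the switch, one on its four open sides, and zero outside it.
\end{IEEEproof}

\begin{example}\label{ex:fail}
For permutation matrices the four sides are empty, so the parity always changes. In contrast, the matrices
\[
\bfx=\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix},\qquad
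\bfy=\begin{pmatrix}0&1&1&0\\1&0&0&1\end{pmatrix}
\]
differ by a switch in columns $0$ and $2$, and have $\inv(\bfx)=0$ and $\inv(\bfy)=2$.
\end{example}

It remains to detect the switches for which $H_i+H_j$ or $G_a+G_b$ is odd.
We cannot afford to identify the rows involved, so we apply the same function to every row and add the results.

\subsection{Parity Checksums}

Identify $\Omega\triangleq\{0,\ldots,2^\ell-1\}$ with the binary strings of length $\ell$, most significant bit first.
For $U\subseteq\Omega$ and $a\notin U$, write $U+a$ for $U\cup\{a\}$.
Let $\rk(a,U)$ be the number of elements of $U$ smaller than $a$.
If $a<b$ and $a,b\notin U$, then $U$ has $\rk(b,U)-\rk(a,U)$ elements in the open interval $(a,b)$.

\begin{definition}\label{def:parity}
Let $\cF$ be a family of subsets of $\Omega$, and let $\Gamma$ be a finite abelian group.
A map $\psi:\cF\to\Gamma$ is a \emph{parity checksum of size $|\Gamma|$} if
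\begin{equation}\label{eq:collision}
\psi(U+a)+\psi(W+b)=\psi(U+b)+\psi(W+a)
\end{equation}
implies
\[
|U\cap(a,b)|\equiv|W\cap(a,b)|\pmod2
\]
whenever $a<b$, the sets $U,W$ contain neither $a$ nor $b$, and the four sets in \eqref{eq:collision} belong to $\cF$.
\end{definition}

Let $X=\{x_1<\cdots<x_s\}\subseteq\Omega$ be nonempty. Its \emph{type} is $T(X)\triangleq(t_1,\ldots,t_{s-1})$, where $t_j\in\{1,\ldots,\ell\}$ is the first bit position at which $x_j$ and $x_{j+1}$ differ.
The empty set is given a type of its own, so that $T(X)$ always determines $|X|$.
For an integer $\kappa\ge1$, the sets of size at most $\kappa$ have at most
\[
1+(1+\ell+\cdots+\ell^{\kappa-1})\le\ell^\kappa
\]
types.
The type encodes the Patricia trie of $X$~\cite{Morrison68}. Part (i) of the next lemma is a known property of such tries, used in monotone minimal perfect hashing~\cite{BBPV09}.

\begin{lemma}\label{lem:type}\hfill
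\begin{enumerate}[(i)]
\item If $T(X)=T(Y)$ and $a\in X\cap Y$, then $\rk(a,X)=\rk(a,Y)$.
\item If $a,b\notin U$ and $T(U+a)=T(U+b)$, then $\rk(a,U)=\rk(b,U)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In (ii), put $X=U+a$ and $Y=U+b$. We prove both parts by induction on $|X|$, the case $|X|=1$ being trivial.

Let $|X|\ge2$, and let $t$ be the first position at which the elements of $X$ do not all agree.
Split $X$ into $X^0$ and $X^1$ according to bit $t$.
All of $X^0$ precedes all of $X^1$. Hence $T(X)$ is the concatenation of $T(X^0)$, $t$ and $T(X^1)$, and $t$ is its unique smallest entry.
It follows that $Y$ splits at the same position $t$, with $T(Y^0)=T(X^0)$ and $T(Y^1)=T(X^1)$.
If bit $t$ of $a$ is $\epsilon$, then
\begin{equation}\label{eq:rank}
\rk(a,X)=\epsilon|X^0|+\rk(a,X^\epsilon).
\end{equation}
The same formula holds in $Y$, so (i) follows by induction.

In (ii), the equality $|X^0|=|Y^0|$ forces bit $t$ of $b$ to be $\epsilon$ as well.
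Thus $X^\epsilon=U'+a$ and $Y^\epsilon=U'+b$ for one set $U'$.
By induction, $\rk(a,X^\epsilon)=\rk(b,Y^\epsilon)$, and \eqref{eq:rank} gives $\rk(a,X)=\rk(b,Y)$.
\end{IEEEproof}

\begin{proposition}\label{prop:small}
The family of subsets of $\Omega$ with at most $\kappa$ elements has a parity checksum $\psi$ of size at most $4\ell^{2\kappa}$.
\end{proposition}

\begin{IEEEproof}
By Bertrand's postulate, there is an odd prime $q$ with $\ell^\kappa<q<2\ell^\kappa$.
Label the types with distinct elements of $\F_q$, and let $\theta(X)$ be the label of $T(X)$. Set
\[
\psi(X)\triangleq\bigl(\theta(X),\theta(X)^2\bigr)\in\F_q^2.
\]
As in Lemma~\ref{lem:strip}, equation \eqref{eq:collision} implies the equality of multisets
\[
\{T(U+a),T(W+b)\}=\{T(U+b),T(W+a)\}.
\]
There are two cases.
\begin{itemize}
\item $T(U+a)=T(U+b)$ and $T(W+b)=T(W+a)$. By Lemma~\ref{lem:type}(ii), neither $U$ nor $W$ meets $(a,b)$.
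\item $T(U+a)=T(W+a)$ and $T(W+b)=T(U+b)$. By Lemma~\ref{lem:type}(i), $\rk(a,U)=\rk(a,W)$ and $\rk(b,U)=\rk(b,W)$.
\end{itemize}
In both cases, $|U\cap(a,b)|=|W\cap(a,b)|$.
\end{IEEEproof}

\begin{example}[Example~\ref{ex:fail} continued]
The rows of $\bfx$ have supports $\{00,01\}$ and $\{10,11\}$, both of type $(2)$.
The rows of $\bfy$ have supports $\{01,10\}$ and $\{00,11\}$, both of type $(1)$.
So the sum of $\psi$ over the rows detects the switch that the inversion parity missed.
\end{example}

Applied directly to rows of weight $k$, Proposition~\ref{prop:small} has a cost exponential in $k$.
For sets that are spread out, we can do much better.
Given $0\le r\le\ell$, divide $\Omega$ into $2^r$ \emph{buckets} according to the first $r$ bits.

\begin{proposition}\label{prop:large}
The family of subsets of $\Omega$ with at most $\kappa$ elements in each bucket has a parity checksum $\Psi$ of size at most $64\cdot4^r\ell^{6\kappa}$.
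\end{proposition}

The proof is given in Appendix~\ref{app:large}.

\subsection{The Codes}

Fix integers $1\le h\le L$, $0\le r\le\ell$ and $\kappa\ge1$.
Call a word of $\cC(m,L,w)$ \emph{light} if each column has at most $\kappa$ ones in each strip, and each row has at most $\kappa$ ones in each bucket.

\begin{theorem}\label{thm:partition}
The light words can be partitioned into at most $2^{14}NL^2\,4^r\ell^{8\kappa}$ codes of distance six.
\end{theorem}

\begin{IEEEproof}
For a light word $\bfx$, define the following subsets of $\Omega$:
\[
X_i(\bfx)\triangleq\{a:x_{ia}=1\},\qquad
Y_{g,a}(\bfx)\triangleq\{i-gh:\lfloor i/h\rfloor=g,\ x_{ia}=1\}.
\]
Partition the light words according to the value of
\begin{equation}\label{eq:syndrome}
\Bigl(\Phi(\bfx),\ \ \sum_i\Psi\bigl(X_i(\bfx)\bigr),\ \ \sum_{g,a}\psi\bigl(Y_{g,a}(\bfx)\bigr),\ \ \inv(\bfx)\bmod2\Bigr).
\end{equation}
The number of classes is at most
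\[
27NL^2\cdot64\cdot4^r\ell^{6\kappa}\cdot4\ell^{2\kappa}\cdot2<2^{14}NL^2\,4^r\ell^{8\kappa}.
\]

Suppose that distinct words $\bfx,\bfy$ of one class are at distance less than six.
By Lemma~\ref{lem:strip}, they differ by a switch in rows $i<j$ of some strip $g$, and in columns $a<b$.
Exchanging the two words if necessary, we may assume that $x_{ia}=x_{jb}=1$. We use the notation of Lemma~\ref{lem:inv}.

The supports of rows $i$ and $j$ change from $U+a$ and $W+b$ to $U+b$ and $W+a$, where $U$ and $W$ avoid $a$ and $b$. No other row changes.
So the second entry of \eqref{eq:syndrome} gives \eqref{eq:collision} for $\Psi$, and hence $H_i\equiv H_j\pmod2$.

Similarly, put $i'=i-gh$ and $j'=j-gh$.
The sets $Y_{g,a}$ and $Y_{g,b}$ change from $U'+i'$ and $W'+j'$ to $U'+j'$ and $W'+i'$, where $U'$ and $W'$ avoid $i'$ and $j'$. No other such set changes.
So the third entry gives $G_a\equiv G_b\pmod2$.

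By Lemma~\ref{lem:inv}, $\inv(\bfx)$ and $\inv(\bfy)$ have different parities. This contradicts the equality of the fourth entries.
\end{IEEEproof}

\begin{remark}
The first entry of \eqref{eq:syndrome} is shorter than the checksum behind \eqref{eq:bch} by about $\log\min\{h,m\}$ bits.
The other entries involve $L$ only through $\ell$. This is the source of the gain.
\end{remark}

\section{Improved Lower Bounds on the Code Size}\label{sec:bounds}

\subsection{Counting Light Words}

\begin{lemma}\label{lem:light}
The proportion of words in $\cC(m,L,k)$ that are not light is at most
\[
mk\left(\frac{(h-1)k}{L}\right)^{\kappa}+mk\left(\frac{(2^{\ell-r}-1)k}{L}\right)^{\kappa}.
\]
The second term may be omitted when $\kappa\ge k$.
\end{lemma}

\begin{IEEEproof}
In a uniformly random word, the rows are independent uniform $k$-subsets of the columns.
So any $\kappa+1$ given positions in one column, or in one row, all hold ones with probability at most $(k/L)^{\kappa+1}$.
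There are at most $mL(h-1)^\kappa$ sets of $\kappa+1$ positions that share a column and a strip.
There are at most $mL(2^{\ell-r}-1)^\kappa$ that share a row and a bucket.
The union bound gives the first claim. When $\kappa\ge k$, the condition on rows always holds.
\end{IEEEproof}

\begin{proposition}\label{prop:explicit}
For $m\ge2$ and every integer $\kappa\ge1$,
\[
\frac1{\rho(m)}\le2^{23}\,V(m)\,k^2\,(4mk)^{3/\kappa}\,\ell^{8\kappa}.
\]
\end{proposition}

\begin{IEEEproof}
Put $D\triangleq(4mk)^{1/\kappa}$.
Let $h$ be the largest power of two not exceeding $\max\{1,L/(kD)\}$, and define $r$ by $2^{\ell-r}=h$.
Then $h-1\le L/(kD)$. Each term in Lemma~\ref{lem:light} is therefore at most $mkD^{-\kappa}=1/4$, and at least half of all words are light.

We also have $h>L/(2kD)$. Hence $2^r<4kD$ and, by \eqref{eq:V},
\[
NL^2\le(1+m/h)L^2\le2D(L^2+mkL)\le12\,D\,V(m).
\]
Taking the largest class in Theorem~\ref{thm:partition}, we obtain
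\[
\frac1{\rho(m)}\le2\cdot2^{14}\cdot12DV(m)\cdot16k^2D^2\cdot\ell^{8\kappa}\le2^{23}V(m)k^2D^3\ell^{8\kappa}.
\]
\end{IEEEproof}

For fixed $k$ and somewhat fewer than $L$ subblocks, the loss is only polylogarithmic.

\begin{corollary}\label{cor:polylog}
Fix $k\ge2$ and $\varepsilon>0$, and put $\kappa=\max\{k,\lceil1/\varepsilon\rceil\}$.
For all sufficiently large $L$ and all $2\le m\le L^{1-\varepsilon}$,
\[
V(m)\le\frac1{\rho(m)}\le2^{17}\,\ell^{8\kappa}\,V(m).
\]
\end{corollary}

\begin{IEEEproof}
Take $h=m$ and $r=0$, so that $N=1$.
By Lemma~\ref{lem:light}, the proportion of words that are not light is at most $mk(mk/L)^\kappa\le k^{\kappa+1}L^{-\varepsilon}$. This is below $1/2$ for large $L$.
Now apply Theorems~\ref{thm:gsp} and~\ref{thm:partition}, together with $L^2\le4V(m)$.
\end{IEEEproof}

\subsection{Arbitrarily Many Subblocks}

Proposition~\ref{prop:explicit} will prove Theorem~\ref{thm:main} when $m$ is polynomial in $L$.
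For larger $m$ we combine two standard devices: covering a transitive space by copies of a code (compare~\cite{Lovasz75}), and generalized concatenation with an outer code of distance three (compare~\cite{Phelps84}).

\begin{proposition}\label{prop:lengthen}
Let $m_0\ge1$ and $s\ge2$ be integers with $2\ln(2s)\le s\rho(m_0)$. Then
\[
\rho(m_0s)\ge\frac{\rho(m_0)}{8s\ln(2s)}.
\]
\end{proposition}

\begin{IEEEproof}
Let $Q$ be the least power of two with $Q\ge\ln(2s)/\rho(m_0)$. Then $Q\le2\ln(2s)/\rho(m_0)\le s$.
Choose a field $\F$ of characteristic two with $s\le|\F|<2s$, an additive subgroup $E\subseteq\F$ of order $Q$, and distinct $\alpha_1,\ldots,\alpha_s\in\F$.

Permuting the entries within each row gives a transitive group of isometries of $\cC(m_0,L,w)$.
Take $Q$ independent uniformly random images of an optimal code of distance six under this group.
The expected proportion of words that they leave uncovered is $(1-\rho(m_0))^Q\le1/(2s)$.
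Fix images that leave at most this proportion uncovered, and index them by $E$.
Colour each covered word with the index of one image that contains it.
Distinct words of the same colour are then at distance at least six.

View a word of $\cC(m_0s,L,w)$ as $s$ blocks of $m_0$ rows.
For at least half of the words, all blocks are coloured, say with $c_1,\ldots,c_s$.
Partition these words according to $\bigl(\sum_gc_g,\ \sum_g\alpha_gc_g\bigr)\in E\times\F$.

Two distinct such words at distance less than six differ in one or two blocks, and their colours differ in exactly those blocks.
If they differ in one block, the first sum changes.
If they differ in blocks $g\ne g'$ and the first sum is unchanged, then both colours change by the same $\delta\ne0$. The second sum then changes by $(\alpha_g+\alpha_{g'})\delta\ne0$.
So every class is a code of distance six, and $\rho(m_0s)\ge1/(4sQ)$.
\end{IEEEproof}

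\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $\Lambda\triangleq2^{23+61\sqrt{\ell\log\ell}}$.

Suppose first that $2\le m\le L^{13}$, so that $4mk\le L^{15}\le2^{15\ell}$.
Take $\kappa=\lceil\sqrt{\ell/\log\ell}\,\rceil\le2\sqrt{\ell/\log\ell}$.
Then $45\ell/\kappa+8\kappa\log\ell\le61\sqrt{\ell\log\ell}$, and Proposition~\ref{prop:explicit} gives
\begin{equation}\label{eq:poly}
1/\rho(m)\le V(m)\,k^2\Lambda .
\end{equation}

Now suppose that $m>L^{13}$. Put $m_0=L$ and $s=\lceil m/L\rceil$, so that $L^{12}\le s\le2m/L$.
By \eqref{eq:bch} and $L\ge4$,
\[
2\ln(2s)/\rho(L)\le54L^3\ln(2s)\le L^6\sqrt s\le s,
\]
and Proposition~\ref{prop:lengthen} applies.
The function $\rho$ is nonincreasing, as one sees by keeping the codewords with the most frequent last row and deleting that row.
By \eqref{eq:V}, we have $sV(L)\le(2m/L)kL^2\le4V(m)$. Also $\ln(2s)\le\log m$.
Using \eqref{eq:poly} for $L$ subblocks, we conclude that
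\[
\frac1{\rho(m)}\le\frac1{\rho(Ls)}\le8s\ln(2s)\,V(L)\,k^2\Lambda\le32\,V(m)\,k^2\Lambda\log m .
\]
Since $L\ge4$, we have $32\Lambda\le2^{c\sqrt{\log L\log\log L}}$ for an absolute constant $c$.
\end{IEEEproof}

\begin{corollary}\label{cor:redundancy}
Let $n=mL\to\infty$ with $m\ge2$ and $2\le k\le n^{o(1)}$.
Then the optimal redundancy of a double-error-correcting CSCC is
\[
\max\{\log n,\ 2\log L\}+o(\log n).
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:V}, $\log V(m)=\max\{\log n+\log k,\ 2\log L\}+O(1)$.
The factor that separates Theorems~\ref{thm:gsp} and~\ref{thm:main} is $n^{o(1)}$.
\end{IEEEproof}

\begin{example}
For $w=2$ and $m=L$, we obtain $C(L,L,6,2)=\binom L2^L/L^{2+o(1)}$. The denominator given by \eqref{eq:bch} is $27L^3$.
More generally, for fixed $k$ and $L\le m\le2^{L^{o(1)}}$, Theorem~\ref{thm:main} improves \eqref{eq:bch} by a factor $L^{1-o(1)}$.
\end{example}

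\section{Concluding Remarks}

We have shown that the generalized sphere-packing bound for double-error-correcting CSCCs is attained within a factor $k^2L^{o(1)}\log m$.
It therefore gives the optimal redundancy to first order when $k=n^{o(1)}$. By \eqref{eq:bch}, it also does so when $L/k=n^{o(1)}$.

We have not settled the weights between these two ranges. For instance, when $m=L$ and $k=\sqrt L$, our construction does not improve \eqref{eq:bch}.
Nor do we know whether the bound is tight up to an absolute constant when $k=2$.
Because of the factor $\log m$, the bound \eqref{eq:bch} remains the better one when $L$ is fixed and $m\to\infty$.
Finally, our constants are large and the code is selected from a partition by averaging, so we obtain neither new codes for small parameters nor an efficient encoder.

\appendices

\section{A Parity Checksum for Spread Sets}\label{app:large}

In this appendix, we prove Proposition~\ref{prop:large}.

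For a binary string $\nu=\nu_1\cdots\nu_t$ of length $|\nu|=t\le r$, let $X_\nu$ be the set of elements of $X$ with prefix $\nu$. Define
\[
\nu(z)\triangleq\nu_1z^{t-1}+\nu_2z^{t-2}+\cdots+\nu_t\in\F_2[z],
\]
which is zero for the empty string.
Put $e\triangleq\lceil\kappa\log\ell\rceil$, so that $\ell^\kappa\le2^e\le2\ell^\kappa$.
Label the types of the sets of size at most $\kappa$ with distinct polynomials in $\F_2[z]$ of degree less than $e$. Let $\eta(X)$ be the label of $T(X)$.

For a set $X$ with at most $\kappa$ elements in each bucket, define
\[
f_\nu(X)\triangleq
\begin{cases}
|X_{\nu0}|\cdot|X_{\nu1}|\bmod2,&\text{if }|\nu|<r,\\
\eta(X_\nu),&\text{if $|\nu|=r$ and $|X_\nu|$ is even},\\
z^e\eta(X_\nu),&\text{if $|\nu|=r$ and $|X_\nu|$ is odd}.
\end{cases}
\]
With $\psi$ as in Proposition~\ref{prop:small}, set
\[
\Psi(X)\triangleq\Bigl(\ \sum_{|\nu|=r}\psi(X_\nu),\ \ \sum_{|\nu|\le r}z^{|\nu|}f_\nu(X),\ \ \sum_{|\nu|\le r}\nu(z)f_\nu(X)\Bigr).
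\]
The last two entries have degree less than $r+2e$. So the size of $\Psi$ is at most $4\ell^{2\kappa}\cdot4^{r+2e}\le64\cdot4^r\ell^{6\kappa}$.

Let $a,b,U,W$ be as in Definition~\ref{def:parity}, and suppose that \eqref{eq:collision} holds for $\Psi$.

If $a$ and $b$ lie in one bucket, with prefix $\nu$, then the first entry of $\Psi$ gives \eqref{eq:collision} for $\psi$ and the sets $U_\nu,W_\nu$.
The interval $(a,b)$ lies inside this bucket, so Proposition~\ref{prop:small} gives the conclusion.

Otherwise, the longest common prefix of $a$ and $b$ has length $p<r$.
Write $a^{(t)}$ and $b^{(t)}$ for their prefixes of length $t$, and put
\[
\Delta_\nu\triangleq f_\nu(U+a)+f_\nu(W+b)+f_\nu(U+b)+f_\nu(W+a).
\]
We proceed in three steps.

\emph{Step 1: every $\Delta_\nu$ is zero.}
This is clear unless $\nu$ is a prefix of $a$ or $b$. The second entry of $\Psi$ gives
\[
\sum_{t=0}^{p}z^t\Delta_{a^{(t)}}+\sum_{t=p+1}^{r}z^t\bigl(\Delta_{a^{(t)}}+\Delta_{b^{(t)}}\bigr)=0 .
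\]
For $t<r$, the multiplier of $z^t$ is a constant, while the term with $t=r$ is divisible by $z^r$. So each term vanishes.
Thus $\Delta_{a^{(t)}}=0$ for $t\le p$, and $\Delta_{a^{(t)}}=\Delta_{b^{(t)}}$ for $t>p$.
The third entry of $\Psi$ now gives
\[
\sum_{t=p+1}^{r}\bigl(a^{(t)}(z)+b^{(t)}(z)\bigr)\,\Delta_{a^{(t)}}=0 .
\]
The strings $a$ and $b$ first differ at position $p+1$, so $a^{(t)}(z)+b^{(t)}(z)$ has degree exactly $t-p-1$.
A nonzero term therefore has degree $t-p-1$ if $t<r$, and degree at least $r-p-1$ if $t=r$.
These degrees are distinct, so again every term vanishes.

\emph{Step 2: comparing $U$ and $W$ near $a$ and $b$.}
Let $\nu=a^{(t)}$ with $p<t\le r$. Since $\nu$ is not a prefix of $b$, the equation $\Delta_\nu=0$ reads
\begin{equation}\label{eq:local}
f_\nu(U+a)+f_\nu(U)=f_\nu(W+a)+f_\nu(W).
\end{equation}
\begin{itemize}
\item Suppose that $t<r$, and let $\mu$ be $a^{(t+1)}$ with its last bit flipped. Then \eqref{eq:local} says that $|U_\mu|\equiv|W_\mu|\pmod2$.
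\item Suppose that $t=r$. One of $U_\nu$ and $U_\nu+a$ has even size and the other has odd size.
So the lower $e$ and the upper $e$ coefficients of the left side of \eqref{eq:local} record the types of these two sets. The same holds for $W$ on the right side.
Hence $\{T(U_\nu),T(U_\nu+a)\}=\{T(W_\nu),T(W_\nu+a)\}$.
Types determine sizes, so $T(U_\nu+a)=T(W_\nu+a)$.
By Lemma~\ref{lem:type}(i), $U_\nu$ and $W_\nu$ have equally many elements below $a$, and therefore also equally many above $a$.
\end{itemize}
Both statements also hold with $b$ in place of $a$.

\emph{Step 3: decomposing the interval.}
Every element of $(a,b)$ has prefix $a^{(p+1)}$ or $b^{(p+1)}$. Hence $(a,b)$ is the disjoint union of the following pieces:
\begin{itemize}
\item the elements above $a$ in the bucket of $a$;
\item the elements below $b$ in the bucket of $b$;
\item all strings with prefix $a^{(t)}1$, for each $p<t<r$ such that bit $t+1$ of $a$ is $0$;
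\item all strings with prefix $b^{(t)}0$, for each $p<t<r$ such that bit $t+1$ of $b$ is $1$.
\end{itemize}
By Step 2, the intersections of $U$ and $W$ with each piece have sizes of the same parity.
Summing over the pieces gives $|U\cap(a,b)|\equiv|W\cap(a,b)|\pmod2$, as required.\hfill$\blacksquare$

\end{document}
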